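# Privately Tracking the Misra–Gries and Conservative-Update Sketches under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sketch can be published privately after every arrival by placing a private counter in each cell. The Misra–Gries sketch is not linear, and one arrival can affect a changing set of its counters for the rest of the stream. Holland (2025) identified this as an obstacle to releasing it under continual observation.

We show that the obstacle is real for mechanisms that only perturb the current sketch: they need error $\Omega(T^{1/3})$ on streams of length $T$, even with one counter. We then avoid it by restarting the sketch from its own earlier releases. For fixed privacy parameters $0<\varepsilon\le1$ and $0<\delta\le1/4$, our mechanism releases all $k$ Misra–Gries counters at every step with error $O(\log^{3/2}T)$. The bound holds with probability one, does not depend on $k$ or the universe, and is optimal among all mechanisms. The same method tracks a $d\times w$ Count-Min sketch with conservative update with error $O(\sqrt{dw}\log^{3/2}T)$.

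## 1 Introduction

Frequency sketches summarize a long stream in a few counters. When the stream is sensitive and the counters are consulted as it unfolds, the whole sequence of published values must be differentially private. This is the *continual observation* model [6, 10].

Linear sketches suit this model, because every cell is a running sum and can be handed to the binary mechanism [12]. Holland's Lazy Sketch [15] makes the update time independent of the width $w$, in exchange for an additive error of $w$. Pagh and Sejer [19] avoid this exchange by sampling the noise on demand.

Two widely used sketches fall outside this approach: Misra–Gries [18] and Count-Min with conservative update [13]. In both, the effect of an arrival depends on the current counters. Lebeda and Tětek [17] showed that Misra–Gries can be released *once* with noise independent of its size. Holland [15, Section 6 of version 1] argues that their idea does not readily extend to continual observation. The items on which two neighboring runs disagree keep changing, so the sequence of sketches has no useful sensitivity bound.

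We ask how accurately these counters can be *tracked*, that is, released at every step close to the values in the non-private sketch. A tracker inherits every frequency guarantee of the sketch, up to its own additive error.

### 1.1 Our Solution

The binary mechanism splits a prefix of the stream into $O(\log T)$ intervals and adds their noisy sums. We use the same intervals, but replace addition by composition. On each interval, we run the sketch from the state that was *published* at the start of that interval. An arrival then directly affects only $O(\log T)$ releases.

For this to work, later updates must not amplify the error in a starting state. They do not if the update rule preserves order and commutes with adding a constant. Conservative update has both properties, and so does Misra–Gries after a change of coordinates.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/4$ and $\Lambda=\ln(2/\delta)$. We prove the following.

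- **Misra–Gries can be tracked** under $(\varepsilon,\delta)$-differential privacy with error
$$O\!\left(\varepsilon^{-1}\log T\left(\sqrt{\Lambda\log T}+\Lambda\log\Lambda\right)\right)$$
at all times, with probability one (Theorems 1 and 2).
- **This error is optimal** for fixed $\varepsilon$ and $\delta$. For $1/T\le\delta\le\varepsilon^2$, it is optimal when $\Lambda\le\log T/(\log\log T)^2$ and within a factor $O(\log\log T)$ otherwise. The lower bound is inherited from continual counting [14] (Theorem 3).
- **Conservative update can be tracked** by the same mechanism, with $\sqrt{dw\Lambda\log T}$ in place of $\sqrt{\Lambda\log T}$.
- **Perturbing the current sketch is not enough.** Such mechanisms need error $\Omega(T^{1/3})$ for one-counter Misra–Gries. They need error $\Omega(\sqrt w)$ for conservative update with $d=2$, $T\ge12w^2$ and hash functions that realize every pair of cells (Theorems 4 and 5).

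Table 1 summarizes the bounds.

| | Tracking error | Amortized update time | Memory (words) |
|---|---|---|---|
| **Misra–Gries, $k$ counters** | | | |
| Perturbing the current sketch ($k=1$) | $\Omega(T^{1/3})$ | any | any |
| Restart Sketch | $O(\log^{3/2}T)$ | $O(\log T\log 2k)$ | $O(k\log T)$ |
| Every mechanism | $\Omega(\log^{3/2}T)$ | any | any |
| **Conservative update, $d\times w$** | | | |
| Perturbing the current sketch (setting of Theorem 5) | $\Omega(\sqrt w)$ | any | any |
| Restart Sketch | $O(\sqrt{dw}\log^{3/2}T)$ | $O(d\log T\log 2dw)$ | $O(dw\log T)$ |

*Table 1: Bounds for fixed $\varepsilon$ and $\delta$. Times are in expectation.*

### 1.2 Paper Outline

Section 2 defines the model and the two sketches. Section 3 gives a bounded noise distribution, which is our building block. Section 4 presents and analyzes the Restart Sketch. Section 5 proves the lower bounds, and Section 6 discusses prior work.

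## 2 Preliminaries

### 2.1 Privacy

A stream is a sequence $X=(x_1,\dots,x_T)$ over a finite universe $\mathcal U$, with $T\ge2$. Two streams are *neighboring* if they differ in one position. We write $h=\lfloor\log_2T\rfloor+1$.

**Definition 1.** Distributions $P$ and $Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$. A mechanism that produces an output after each arrival is *$(\varepsilon,\delta)$-differentially private* if its output sequences on any two neighboring streams are $(\varepsilon,\delta)$-close.

**Fact 1.** If $\ln(dP/dQ)\le\varepsilon$ with $P$-probability at least $1-\delta$, then $P(E)\le e^\varepsilon Q(E)+\delta$ for every $E$.

Inequalities and maxima between vectors are coordinatewise, and a scalar is identified with a constant vector. The smallest entry of $g$ is $\min g$, and $e_a$ is the unit vector at $a$. An item or a count occupies one word. Real arithmetic, logarithms and uniform sampling take constant time.

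### 2.2 Nonlinear Sketching

**Misra–Gries.** The sketch with $k\ge1$ counters is a vector $c\in\mathbb Z_{\ge0}^{\mathcal U}$ with at most $k$ positive entries, initially zero. We assume $|\mathcal U|>k$, adding unused items if necessary. When $a$ arrives, $c(a)$ increases by one. If $k+1$ entries are now positive, each of them decreases by one. With $f_t(a)$ the frequency of $a$ at time $t$, the counters satisfy $f_t(a)-t/(k+1)\le c_t(a)\le f_t(a)$ [18].

**Conservative update.** The sketch is a $d\times w$ integer array $g$, initially zero. Fixed public hash functions assign to each item $a$ a set $H(a)$ with one cell in each row. When $a$ arrives, the sketch computes $\mu=\min_{i\in H(a)}g(i)$ and sets
$$g(i)\leftarrow\max\{g(i),\mu+1\}\qquad\text{for all }i\in H(a).$$
The frequency estimate for $a$ is the minimum over $H(a)$.

**Problem 1 (Tracking).** After each arrival, output an estimate of the sketch's current vector of counters. The *error* is the largest absolute difference from the non-private sketch, over all coordinates and all times.

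## 3 The Bounded Noise Mechanism

Our mechanism makes many noisy measurements, but only a few of them differ between neighboring streams. We want noise whose maximum size depends only on the number that differ. Bounded noise of this kind is due to Dagan and Kur [8]. We prove the variant we need, which covers every $\delta\in(0,1/4]$.

For an integer $m\ge1$, put
$$\tau=\frac{8\Lambda}{\varepsilon},\qquad \sigma=\tau+\frac{150\sqrt{m\Lambda}}{\varepsilon},\qquad r(u)=\sigma\left(1-\frac1u\right)+\tau\ln u .$$
The function $r$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Let $F(z)=r^{-1}(|z|)$, and let $Y$ have density proportional to $e^{-F(z)}$ on $\mathbb R$. Set $R=r(\ln(112m/\delta))$, and let $\bar Y$ be $Y$ clipped to $[-R,R]$. We write $\mathsf{Noise}(m)$ for the law of
$$Z=\lfloor R+\bar Y\rfloor\in\{0,\dots,B\},\qquad B=\lfloor2R\rfloor .$$

A *query strategy* makes a fixed finite number of integer queries $q_1,q_2,\dots$, each a function of the earlier answers. The answer to $q_i$ is $q_i-Z_i$, where the $Z_i$ are independent samples of $\mathsf{Noise}(m)$.

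**Lemma 1 (Bounded Noise).** Suppose that, along every sequence of integer answers, two query strategies satisfy $|q_i-q_i'|\le1$ for all $i$, and $q_i\ne q_i'$ for at most $m$ indices. Then their answer sequences are $(\varepsilon,\delta)$-close. Moreover,
$$B=O\!\left(\varepsilon^{-1}\big(\sqrt{m\Lambda}+\Lambda\log\Lambda\big)\right),$$
and $\mathsf{Noise}(m)$ can be sampled in constant expected time.

*Proof.* We first analyze one query without clipping. The variable $U=F(Y)$ has density proportional to $e^{-u}r'(u)$ on $[1,\infty)$, where $r'(u)=\sigma/u^2+\tau/u$. We have $\sigma/u^2\le r'(u)\le2\sigma/u$ and $\int_1^\infty e^{-u}u^{-2}\,du>1/7$. The density of $U$ is therefore at most $14e^{-u}/u$.

Away from zero, $|F'|=1/r'(F)\le\min\{F^2/\sigma,\,F/\tau\}$. In particular, $F$ changes by a factor of at most $e^{1/\tau}\le\sqrt2$ over a unit interval. The privacy loss of a unit shift, $\ell=F(Y\pm1)-F(Y)$, thus satisfies
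$$|\ell|\le\min\{2U^2/\sigma,\;2U/\tau\}.$$
Let $\lambda=\tau/4=2\Lambda/\varepsilon\ge1$. Then $\lambda|\ell|\le U/2$, and
$$\mathbb E\big[\ell^2e^{U/2}\big]\le\frac{56}{\sigma^2}\int_0^\infty u^3e^{-u/2}\,du=\frac{5376}{\sigma^2}=:V .$$
We apply the inequality $e^x\le1+x+x^2e^{|x|}/2$ twice. With $x=-\ell$, the identity $\mathbb E e^{-\ell}=1$ gives $\mathbb E\ell\le V/2$. With $x=\lambda\ell$, we then get
$$\mathbb Ee^{\lambda\ell}\le1+\frac{\lambda V}2+\frac{\lambda^2V}2\le e^{\lambda^2V}.$$

Next, modify both interactions at the steps where $q_i\ne q_i'$. At such a step, reveal the query minus an unclipped $Y$. The integer answer is obtained by subtracting $R$ and rounding up. All other steps are unchanged and have zero privacy loss.

Let $L_i$ be the total loss and $N_i$ the number of differing queries after $i$ steps. Then $\exp(\lambda L_i-\lambda^2VN_i)$ is a supermartingale. Since $N_i\le m$ and $m\lambda^2V\le\Lambda$, the final loss $L$ satisfies
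$$\Pr[L>\varepsilon]\le e^{\Lambda-\lambda\varepsilon}=\delta/2 .$$
By Fact 1 and symmetry, the modified interactions are $(\varepsilon,\delta/2)$-close.

A modified answer equals the original one unless $|Y|>R$. This has probability at most $14e^{-\ln(112m/\delta)}=\delta/(8m)$. Each original interaction is therefore within total variation distance $\delta/8$ of its modification. As $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$, the first claim follows.

For the size of the noise, note that $B\le2\sigma+2\tau\ln(\Lambda+\ln(56m))$. If $m\le\Lambda^3$, the outer logarithm is $O(\log\Lambda)$. Otherwise, $\Lambda$ times this logarithm is $O(\sqrt\Lambda\,m^{1/6}\log m)=O(\sqrt{m\Lambda})$.

To sample $Y$, draw $u=1+\mathrm{Exp}(1)$, accept it with probability $r'(u)/(2\sigma)$, and return $r(u)$ with a random sign. Each trial succeeds with probability at least $e/14$. ∎

## 4 Tracking by Restarts

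### 4.1 Summarizing Intervals Separately

A natural first attempt is to summarize each interval of the binary mechanism from an empty sketch and combine the results. This estimates frequencies [5], but the summaries do not determine the counters we want.

For example, take $k=1$ and let $n\ge2$ be a power of two. Split each of the streams $\mathtt a^{2n}(\mathtt{ab})^{n/2}$ and $\mathtt a^{2n}(\mathtt{bc})^{n/2}$ at time $2n$. Both produce the summary $(\mathtt a,2n)$ followed by an empty summary. Yet the final Misra–Gries counter is $2n$ on the first stream and $n$ on the second. The second interval must be processed with knowledge of the state left by the first.

### 4.2 Monotone Sketches

The following conditions ensure that approximate knowledge of that state suffices.

**Definition 2 (Monotone Sketch).** A *monotone sketch* has a set of integer vectors as its states. The set contains $0$ and is closed under adding an integer constant. For each item $a$ there is an update map $\phi_a$ on states such that

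1. $g\le g'$ implies $\phi_a(g)\le\phi_a(g')$;
2. $\phi_a(g+z)=\phi_a(g)+z$ for every integer $z$;
3. $g\le\phi_a(g)\le g+1$.

Its trajectory is $s_0=0$ and $s_t=\phi_{x_t}(s_{t-1})$.

Conservative update is a monotone sketch on $\mathbb Z^{d\times w}$, directly from its update rule. For Misra–Gries we change coordinates. The resulting vector is the familiar SpaceSaving estimate [1].

Call $g\in\mathbb Z^{\mathcal U}$ a *profile* if at most $k$ of its entries exceed $\min g$. For any $y\in\mathbb Z^{\mathcal U}$, let $y_{(k+1)}$ be its $(k+1)$-th largest entry, and define
$$\operatorname{cl}(y)=\max\{y,\,y_{(k+1)}\}.$$
The map $\operatorname{cl}$ preserves order, commutes with adding constants, takes values in the profiles, and fixes every profile. Hence $\operatorname{cl}(y)$ is the least profile that is at least $y$. The *mass* of a profile is the sum of its $k+1$ largest entries:
$$|g|=(k+1)\min g+\sum_a\big(g(a)-\min g\big).\tag{1}$$

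**Lemma 2.** The maps $\phi_a(g)=\operatorname{cl}(g+e_a)$ form a monotone sketch on the profiles. Each increases the mass by exactly one. The Misra–Gries counters are $c_t=s_t-\min s_t$.

*Proof.* Conditions 1 and 2 are inherited from $\operatorname{cl}$. Condition 3 follows by applying $\operatorname{cl}$ to $g\le g+e_a\le g+1$.

Write $g=D+c$ with $D=\min g$. If $c+e_a$ has at most $k$ positive entries, then $\phi_a(g)=D+c+e_a$, with minimum $D$. Otherwise, $c+e_a$ has exactly $k+1$ positive entries, and the entry at $a$ equals one. In that case $\operatorname{cl}$ lifts all remaining entries to $D+1$. Relative to the new minimum $D+1$, each of the $k+1$ positive entries has decreased by one.

In both cases $c$ undergoes the Misra–Gries update, and (1) increases by one. ∎

The next lemma describes the effect of one extra arrival. It is the structure used by Lebeda and Tětek [17], in a form that applies from any starting profile.

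**Lemma 3.** Let $g^\circ\le g$ be profiles with $|g|=|g^\circ|+1$, and let $D=\min g^\circ$. Then one of the following holds:

- $\min g=D$ and $g=g^\circ+e_b$ for some item $b$;
- $\min g=D+1$ and $g=\max\{g^\circ,D+1\}$.

*Proof.* If $\min g=D$, then (1) shows that the nonnegative integer vector $g-g^\circ$ sums to one. This is the first case.

Otherwise, the profile $g^+=\max\{g^\circ,D+1\}$ satisfies $g^\circ\le g^+\le g$. Its $(k+1)$-th largest entry is $D+1$, so $|g^+|\ge|g^\circ|+1=|g|$. It follows that $g^+$ and $g$ have the same $k+1$ largest values, and in particular the same minimum. Now (1) gives $g^+=g$. ∎

### 4.3 The Restart Sketch

For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $p(t)=t-2^{j(t)}$. The mechanism publishes states $o_0=0,o_1,\dots,o_T$. At time $t$, it takes the *anchor* $A=o_{p(t)}$ and the state obtained by running the sketch from that anchor:
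$$g_t=\phi_{x_t}\circ\dots\circ\phi_{x_{p(t)+1}}(A).\tag{2}$$
It then publishes $o_t=\mathsf{Release}(A,g_t)$.

For conservative update, we take $m=dwh$ and
$$\mathsf{Release}(A,g)=\max\{A,\;g-Z\}.\tag{3}$$
For Misra–Gries, we take $m=2h$ and
$$\mathsf{Release}(A,g)=\operatorname{cl}\big(\max\{A,\;\min g-Z_0,\;g-Z-B-1\}\big).\tag{4}$$
The scalar $Z_0$ and the coordinates of the vector $Z$ are fresh independent samples of $\mathsf{Noise}(m)$. The estimated Misra–Gries counters are $\hat c_t=o_t-\min o_t$.

The offset $B+1$ in (4) hides the items at or just above the minimum. The maximum with $A$ will let us skip all coordinates untouched since the restart. Algorithm 1 computes (2) online with $h$ copies of the sketch.

**Algorithm 1: The Restart Sketch**

```
for i = 0, ..., h-1:
    A[i] ← 0;  G[i] ← 0
for t = 1, ..., T:
    for i = 0, ..., h-1:
        G[i] ← φ_{x_t}(G[i])
    j ← j(t)
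    o_t ← Release(A[j], G[j])
    for i = 0, ..., j-1:
        A[i] ← o_t;  G[i] ← o_t
    output o_t
```

Copy $j$ is restarted exactly at the multiples of $2^{j+1}$. For $j=j(t)$, the last such multiple before $t$ is $p(t)$. The arguments of $\mathsf{Release}$ are therefore $o_{p(t)}$ and $g_t$, as intended.

### 4.4 Properties

We prove privacy first, followed by utility and efficiency.

**Theorem 1 (Restart Sketch Privacy).** For both sketches, Algorithm 1 is $(\varepsilon,\delta)$-differentially private.

*Proof.* Fix streams $X$ and $X'$ that differ at position $l$. We express the two runs as query strategies followed by the same post-processing, and apply Lemma 1.

Fix any integer answers before time $t$. These determine the states $o_0,\dots,o_{t-1}$, so both runs use the same anchor $A$. Let $g$ and $g'$ be the states (2) on the two streams. Call $t$ *affected* if $p(t)<l\le t$. Intervals $(p(t),t]$ of equal length are disjoint, and there are $h$ possible lengths. Hence at most $h$ times are affected, and $g=g'$ at all other times.

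At an affected time, let $g^\circ$ be the result of (2) with position $l$ omitted. By Definition 2,
$$g^\circ\le g\le g^\circ+1\qquad\text{and}\qquad g^\circ\le g'\le g^\circ+1.\tag{5}$$

For conservative update, the queries at time $t$ are the $dw$ cells, and (3) is a function of $A$ and their answers. By (5), corresponding queries differ by at most one. At most $dwh$ of them differ over the whole stream, so Lemma 1 applies.

For Misra–Gries, the queries at an unaffected time are $\min g$ and all entries of $g$. At an affected time, put $D=\min g^\circ$ and instead use
$$q(g)=\Big(\min g,\ \big(\max\{g(a),D+1\}\big)_{a\in\mathcal U}\Big)$$
in the first run, and $q(g')$ in the second. The value $D$ is used only in the analysis. It is determined by the earlier answers and the fixed pair of streams.

Replacing $g(a)$ by $\max\{g(a),D+1\}$ in the last term of (4) leaves the release unchanged. Indeed, if $g(a)\le D+1$, then that term is at most $D-B\le\min g-Z_0$ both before and after the replacement. The same holds for $g'$. Thus, in both runs, $o_t$ is the same function of $A$ and the answers. This function returns a profile for all integer answers.

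By Lemma 2, both $g$ and $g'$ have mass $|g^\circ|+1$. By (5) and Lemma 3, each of $q(g)-q(g^\circ)$ and $q(g')-q(g^\circ)$ is zero or a standard unit vector. So $q(g)$ and $q(g')$ differ in at most two coordinates, each by at most one. At most $2h$ queries differ over the whole stream, and Lemma 1 applies. ∎

**Theorem 2 (Restart Sketch Utility).** For every stream and every outcome of the noise, the following hold at all times $t\le T$.

- For **Misra–Gries**, the vector $\hat c_t$ has at most $k$ nonzero entries, and
$$\|\hat c_t-c_t\|_\infty\le h(2B+1)=O\!\left(\frac{\log T}{\varepsilon}\Big(\sqrt{\Lambda\log T}+\Lambda\log\Lambda\Big)\right).$$
- For **conservative update**,
$$\|o_t-s_t\|_\infty\le hB=O\!\left(\frac{\log T}{\varepsilon}\Big(\sqrt{dw\Lambda\log T}+\Lambda\log\Lambda\Big)\right).$$

*Proof.* Let $E=2B+1$ for Misra–Gries and $E=B$ for conservative update. Condition 3 gives $A\le g_t$, so every term inside the maxima in (3) and (4) is at most $g_t$. In (4), applying $\operatorname{cl}$ preserves this bound because $g_t$ is a profile. The last term of each maximum is at least $g_t-E$. Therefore
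$$o_t\le g_t\le o_t+E.\tag{6}$$

Let $\nu(t)\le h$ be the number of ones in the binary expansion of $t$. We show by induction that
$$o_t\le s_t\le o_t+E\,\nu(t).\tag{7}$$
This holds at $t=0$. For $t\ge1$, apply the updates in $(p(t),t]$ to all three sides of (7) at time $p(t)$. Conditions 1 and 2 give
$$g_t\le s_t\le g_t+E\,\nu(p(t)).$$
Since $\nu(t)=\nu(p(t))+1$, combining this with (6) proves (7).

This settles conservative update. For Misra–Gries, (7) places both $s_t(a)-o_t(a)$ and $\min s_t-\min o_t$ in $[0,hE]$. Their difference is $c_t(a)-\hat c_t(a)$. The sparsity of $\hat c_t$ holds because $o_t$ is a profile, and Lemma 1 bounds $B$. ∎

Formula (4) mentions every item in the universe, but it can be evaluated lazily. In the next lemma, the current output is held in a data structure from which its coordinates can be read.

**Lemma 4 (Time and Memory).** For Misra–Gries, Algorithm 1 can be implemented with $O(k\log T)$ words, $O(\log T\log2k)$ expected amortized update time, and $O(\log2k)$ query time. For conservative update, the corresponding bounds are $O(dw\log T)$, $O(d\log T\log2dw)$ and $O(d\log2dw)$.

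*Proof.* Represent a profile by its minimum $D$ and a table of at most $k$ pairs $(a,v)$. The entry at $a$ is $\max\{D,v\}$ if $a$ is in the table, and $D$ otherwise.

Consider the operation $g\leftarrow\operatorname{cl}(y)$, where $y$ is $g$ with the entry at $a$ raised to at least $v$. If $v\le g(a)$, do nothing. Otherwise, write $(a,v)$ in the table. If it now has $k+1$ pairs, remove one of smallest value $v_{\min}$ and set $D\leftarrow\max\{D,v_{\min}\}$. An update $\phi_a$ is this operation with $v=g(a)+1$.

Store the table in two balanced search trees, ordered by item and by value, and made persistent by path copying [9]. An operation takes $O(\log2k)$ time, and copying a state takes constant time. Only $O(h)$ versions are live. Unused nodes are reclaimed by reference counting, at a cost charged to their creation.

To evaluate (4), start from $A$ and raise its minimum to at least $\min g-Z_0$. Then raise each item $a$ to at least $g(a)-Z(a)-B-1$. Doing this one item at a time is valid because $\operatorname{cl}(y)$ is the least profile above $y$.

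Most items can be skipped. If $a$ has not arrived since the restart, then $g(a)=\max\{A(a),\min g\}$. If $a$ is absent from the table of $g$, then $g(a)=\min g$. In either case, raising $a$ has no effect for any value of $Z(a)$. Each copy keeps the remaining table entries in a third tree, which is emptied at a restart. There are at most $2^{j(t)}$ of them at the release at time $t$. Since $\sum_{t\le T}2^{j(t)}\le hT$, updates and releases use $O(hT)$ operations and noise samples in total.

For conservative update, store each array in a persistent balanced tree. In (3), only cells changed since the restart can differ from $A$. There are at most $d2^{j(t)}$ of them, and the same accounting applies. ∎

## 5 Lower Bounds

### 5.1 Arbitrary Mechanisms

We use the following result of Harrison and Leeman [14, Theorem 1]. There are constants $c,C_0>0$ with this property. Let $\eta=\max\{\varepsilon,\delta\}$, suppose $N\eta\ge C_0$, and put $L=\ln(N\eta)$. Every $(\varepsilon,\delta)$-differentially private mechanism for the prefix sums of $N$ bits has, on some input, expected maximum error at least
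$$\frac c\eta\,L^{3/2}\sqrt{1+\min\{L,\ln(\eta/\delta)\}}.$$

**Theorem 3.** For every $k\ge1$, every $(\varepsilon,\delta)$-differentially private tracker for Misra–Gries has worst-case expected error

- $\Omega(\log^{3/2}T)$ for fixed $\varepsilon$ and $\delta$;
- $\Omega(\varepsilon^{-1}\sqrt\Lambda\log^{3/2}T)$ for $1/T\le\delta\le\varepsilon^2$ and sufficiently large $T$.

*Proof.* Encode $N=\lfloor T/2\rfloor$ bits by writing $\mathtt{aa}$ for a one and $\mathtt{ab}$ for a zero. Neighboring bit strings give neighboring streams. Let $S_i$ be the $i$-th prefix sum. At time $2i$, the counter of $\mathtt a$ equals $2S_i$ if $k=1$, and $i+S_i$ if $k\ge2$. A tracker therefore yields a private mechanism for prefix sums with no larger error.

The first bound is now immediate. For the second, $\eta=\varepsilon\ge T^{-1/2}$ gives $L=\Theta(\log T)$. We also have $\ln(\varepsilon/\delta)\ge\frac12\ln(1/\delta)$ and $\Lambda\le\ln(2T)$, so the expression under the square root is $\Omega(\Lambda)$. ∎

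In the second range, the ratio between Theorems 2 and 3 is $O(1+\sqrt{\Lambda/\log T}\,\log\Lambda)$. This is constant when $\Lambda\le\log T/(\log\log T)^2$, and is $O(\log\log T)$ throughout the range.

### 5.2 Perturbing the Current Sketch

Call a tracker *memoryless* if its output at time $t$ is a function of $t$, the current non-private sketch, and a secret random variable $\omega$ independent of the stream. The same $\omega$ is available at all times. The class thus includes arbitrarily correlated additive noise, followed by any thresholding or rounding of each release.

Both lower bounds use an inner-product test, in the style of tracing attacks [4, 11].

**Lemma 5.** Let $n\ge2$ and $N=n^2$. Let $\mathcal A$ be a randomized map from $\{0,\dots,n+1\}^N$ to $\mathbb R^N$ such that $\|\mathcal A(y)-y\|_\infty\le\alpha$ with probability at least $0.9$ for every $y$. Suppose that $\mathcal A(y)$ and $\mathcal A(y+\xi)$ are $(1,1/4)$-close for all $y\in\{1,\dots,n\}^N$ and $\xi\in\{-1,1\}^N$. Then $\alpha>n/60$.

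*Proof.* Draw $y$ and $\xi$ uniformly and independently. Say that an output $o$ *passes* if $\langle o-y,\xi\rangle\ge N/2$.

On input $y$, the error $e=\mathcal A(y)-y$ is independent of $\xi$. For any fixed $e$ with $\|e\|_\infty\le\alpha$, we have $\mathbb E|\langle e,\xi\rangle|\le\alpha\sqrt N=\alpha n$. By Markov's inequality, the output passes with probability at most $0.1+2\alpha/n$.

On input $y'=y+\xi$, let $e'=\mathcal A(y')-y'$. The statistic equals $N+\langle e',\xi\rangle$. Given $y'$, the signs $\xi_i$ are independent of each other and of $e'$. They are uniform except where $y_i'\in\{0,1,n,n+1\}$, and the expected number of these exceptions is $2N/n=2n$. Hence
$$\mathbb E\big[\,|\langle e',\xi\rangle|\cdot\mathbf 1\{\|e'\|_\infty\le\alpha\}\big]\le\alpha n+2\alpha n .$$
The output therefore passes with probability at least $0.9-6\alpha/n$.

Averaging the closeness inequality over $y$ and $\xi$ gives
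$$0.9-6\alpha/n\le \exp(1)\,(0.1+2\alpha/n)+1/4 .$$
If $\alpha\le n/60$, the left side is at least $0.8$ and the right side is below $0.62$. ∎

The next theorem makes Holland's objection quantitative. The rest of the stream can steer the difference between two neighboring runs through any chosen sequence of signs.

**Theorem 4.** Let $k=1$ and $|\mathcal U|\ge3$. Suppose a memoryless $(\varepsilon,\delta)$-differentially private tracker for Misra–Gries has error at most $\alpha$ with probability at least $0.9$ on every stream. Then $\alpha=\Omega(T^{1/3})$.

*Proof.* Let $L=2n+6$ and $N=n^2$, where $n$ is the largest integer with $6+4LN\le T$. Then $n=\Theta(T^{1/3})$, and we may assume $n\ge2$.

For $0\le z\le n+1$, say that the sketch is at *position* $z$ if it stores $\mathtt a$ with count $2z+2$. Within this range, the words $\mathtt{aa}$, $\mathtt{bb}$ and $\mathtt{ab}$ change the position by $+1$, $-1$ and $0$, respectively. For $0<v<L$, the word $\mathtt b^L\mathtt c^L\mathtt a^L$ acts by
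$$(\mathtt a,v)\to(\mathtt b,L-v)\to(\mathtt c,v)\to(\mathtt a,L-v).$$
It therefore reflects position $z$ to $n+1-z$.

Fix $y\in\{1,\dots,n\}^N$ and $\xi\in\{-1,1\}^N$. Begin $X$ with $\mathtt{aaaaab}$ and $X'$ with $\mathtt{aaaaaa}$. They reach positions $1$ and $2$, so the second exceeds the first by $\xi_0=1$. Append the same $N$ phases to both streams. Phase $i$ has three parts.

1. If $\xi_i\ne\xi_{i-1}$, apply the reflection. This negates the difference between the positions.
2. Use at most $n-1$ copies of $\mathtt{aa}$ or of $\mathtt{bb}$ to move $X$ to position $y_i$.
3. Pad the phase to length $4L$ with copies of $\mathtt{ab}$.

Between words, $X$ stays in $\{1,\dots,n\}$ and $X'$ stays in $\{0,\dots,n+1\}$. At time $6+4Li$, the positions are $y_i$ and $y_i+\xi_i$. Pad both streams identically to length $T$.

Because the tracker is memoryless, the joint law of its outputs at these $N$ times depends only on the vector of positions. Converting each estimated count $\hat c$ to $(\hat c-2)/2$ gives a map as in Lemma 5, with error $\alpha/2$. Hence $\alpha>n/30$. ∎

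For conservative update, the difference can instead be copied across the array. A single release is then enough for a lower bound.

**Theorem 5.** Let $d=2$, $w\ge7$ and $T\ge12w^2$. Assume that every pair of cells, one from each row, equals $H(a)$ for some item $a$. Suppose a randomized function of the final conservative-update sketch is $(\varepsilon,\delta)$-differentially private and, on every stream, estimates all cells within $\alpha$ with probability at least $0.9$. Then $\alpha>\lfloor\sqrt{w-3}\rfloor/60$.

*Proof.* Put $n=\lfloor\sqrt{w-3}\rfloor$, $N=n^2$ and $M=3N^2+1$. Choose distinct cells $u_1,\dots,u_N,u_*,u_+,u_-$ in the first row and $v_*,v_+,v_-$ in the second. We name an item by its pair of cells. Given $y$ and $\xi$ as in Lemma 5, construct $X$ and $X'$ as follows.

1. Insert $(u_*,v_*)$ exactly $M+1$ times. Any other cell of value at most $M$ can now be *incremented* alone, by pairing it with $u_*$ or $v_*$.
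2. In $X$ increment $v_-$, and in $X'$ increment $v_+$. This is the only difference between the streams.
3. For $i=1,\dots,N$, let $v=v_+$ if $\xi_i=1$, and $v=v_-$ otherwise. The value of $v$ in $X'$ minus its value in $X$ is $\xi_i$, and the smaller value is some $r<N$. Increment $u_i$ up to $r+1$, then insert $(u_i,v)$ once. Both cells now equal $r+1$ in the run where $v$ was $r$, and both equal $r+2$ in the other run. Thus $v$ keeps its difference and $u_i$ acquires it. Increment $u_i$ in both streams until its value in $X$ is $N+y_i$.
4. Step 3 used at most $N(N+n+1)\le3N^2$ arrivals. Pad it to exactly $3N^2$ arrivals with increments of $v_+$. Both $v_+$ and $v_-$ remain at most $M$.
5. Insert $(u_+,v_+)$ and $(u_-,v_-)$ exactly $M$ times each. Since $u_+$ and $u_-$ start at zero, all four cells end at $M$ in both runs.

The construction uses $12N^2+5\le T$ arrivals. Fill the rest with $(u_*,v_*)$.

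In the final sketches, $(u_1,\dots,u_N)$ equals $N+y$ on $X$ and $N+y+\xi$ on $X'$. Every other cell has the same value in both, independent of $y$ and $\xi$. Subtracting $N$ from the estimates of $u_1,\dots,u_N$ gives a map as in Lemma 5. ∎

When $t$ is a power of two, the anchor in Algorithm 1 is zero, so $o_t$ is a randomized function of $s_t$ alone. For the hash functions of Theorem 5 and $T\ge24w^2$, no other choice of $\mathsf{Release}(A,g)$ can therefore achieve error $o(\sqrt w)$.

## 6 Prior Work

The interval structure of Algorithm 1 is that of the binary mechanism [6, 10]. Epasto et al. [12] applied that mechanism to linear sketches, and Holland [15] and Pagh and Sejer [19] reduced the update time. These methods treat each cell as a sum of contributions determined by individual arrivals, which fails for both sketches considered here. The optimality of the binary mechanism for counting is due to Bairaktari, Dahl and Larsen [2] and Harrison and Leeman [14].

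Chan, Li, Shi and Xu [5] used private Misra–Gries summaries of separate intervals to monitor heavy hitters. Blocki et al. [3] use a similar hierarchy for sliding windows. Lebeda and Tětek [17] removed the dependence on $k$ from the noise of a single release, and discuss the use of such a release as a subroutine in [5]. Private frequency estimation from Misra–Gries summaries is therefore not new. These guarantees compare the output with the true frequencies and include the sketch's own approximation error, which grows linearly with the stream. Tracking allows no such term, and Section 4.1 shows why combining interval summaries does not achieve it.

Low sensitivity at each single time is not enough for accurate continual release in general. Jain et al. [16] prove polynomial gaps between the two settings. The additional property we use is the classical fact that order-preserving maps commuting with constants do not expand the maximum norm [7]. The equivalence of Misra–Gries and SpaceSaving is due to Agarwal et al. [1], and Lemma 1 adapts the noise of Dagan and Kur [8].

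## 7 Conclusion

For fixed privacy parameters, all Misra–Gries counters can be released continually with the same asymptotic error as one running sum. Perturbing the current sketch instead costs polynomial error. The improvement comes from feeding published states back into the sketch, which limits each arrival to $O(\log T)$ measurements wherever its effect moves.

Two gaps remain. For Misra–Gries at $\delta=1/T$, our upper and lower bounds differ by a factor $O(\log\log T)$. For conservative update, the $\Omega(\sqrt w)$ bound covers only releases computed from the sketch alone. We do not know whether a mechanism with access to the whole stream can achieve polylogarithmic error.
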